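\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Misspecified Sequence Learning via $k$-Token Optimization:\\ The Exact Order of Error Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an autoregressive model is misspecified, next-token training can multiply the best achievable squared Hellinger error by the sequence length $H$. We determine how far this amplification can be reduced by an arbitrary algorithm that accesses a general model class through polynomially many calls to an optimizer. If the optimizer handles next-token losses, the optimal factor is $\Theta(H)$, so no scheme of reweighting, filtering, distillation or boosting improves its order. If each term of the loss may couple $k\ge2$ tokens of a sequence, the optimal factor is $\Theta(1+\sqrt H/k)$. For learners that must return a member of the class it is $\Theta(1+H/k^2)$, and for losses on $k$ consecutive tokens it is $\Theta(1+H/k)$. All bounds match up to universal constants. The upper bounds need no parametric structure and no bound on density ratios. The lower bounds use no complexity assumption.
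\end{abstract}
\tableofcontents

\section{Introduction and Motivation}

\subsection{Sequence Models and Error Amplification}

Consider learning the law $P$ of a context followed by $H$ tokens, using a class $\Pi$ of autoregressive models that need not contain the truth. The natural goal is an oracle inequality
\begin{equation}\label{eq:goal}
\E\,h^2(P,P_{\hat q})\le C\min_{\pi\in\Pi}h^2(P,P_\pi)+\varepsilon,
\end{equation}
where $h$ is the Hellinger distance between laws of entire sequences and $\hat q$ is the learned model. Growth of the factor $C$ with $H$ is called \emph{error amplification}. It is closely related to the compounding of errors in imitation learning \citep{ross}.

In the well-specified case, maximum likelihood has a Hellinger error that does not depend on $H$ \citep{fbm}. A two-model example shows what changes under misspecification. Let tokens take values $\pm1$, and let the context equal $1$ with probability $2/H$ and $0$ otherwise, with $H\ge4$. The models $\pi_+$ and $\pi_-$ generate independent tokens. In context $0$ the first token has mean $\pm1/2$ and the others are uniform. In context $1$ every token has mean $\pm1/2$. Suppose that $P$ follows $\pi_+$ in context $0$ and $\pi_-$ in context $1$. Then $h^2(P,P_{\pi_+})\le2/H$. Yet the rare context supplies most of the informative tokens, so the expected log-likelihood prefers $\pi_-$, whose error is bounded away from zero.

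\subsection{Robust Estimation via Sequence-Level Tests}

Amplification is not a statistical necessity. Estimators built from robust tests go back to \citet{lecam} and \citet{birge}, and the $\rho$-estimator of \citet{bbs} and \citet{bb} satisfies \eqref{eq:goal} with a universal constant $C$. \citet{rohatgi} applied it to sequence models. The difficulty is computational: the $\rho$-criterion is a maximum over competing models of a nonlinear function of the whole likelihood ratio. \citet{ka} smooth this maximum into a softmax over competitors. For sequences, the smoothed criterion still couples all $H$ tokens in each of its terms.

\subsection{The Next-Token Barrier: Known Bounds, Open Question}

\citet{rohatgi} asked for the smallest factor that can be reached by modifying next-token training, and by efficient algorithms in general. They obtained $\tilde O(H)$ with robustified token-wise objectives, and showed that fitting the conditionals by a token-wise objective incurs $\Omega(H)$. For autoregressive \emph{linear} models they proved conditional hardness of certain sub-polynomial factors. For binary tokens they also reached $\lceil H/K\rceil$, for any constant $K$, by grouping tokens into blocks. \citet{jiang} then gave a polynomial-time proper learner for linear models with factor $O(\sqrt H)$. They showed this to be optimal for proper learners and context-independent mixtures unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The corresponding questions in Kullback--Leibler divergence are studied by \citet{xu}.

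These results do not determine what is possible for a general class, where the available primitive is a training routine. The $\Omega(H)$ bound leaves room for algorithms that call this routine many times, compare the fitted models on whole sequences, and reweight or discard data between calls. Such an algorithm easily repairs the example above. The $\sqrt H$ bound, for its part, is specific to linear models. Can an outer loop around next-token training always beat the factor $H$? If it cannot, how many tokens must a loss couple in order to do so?

\subsection*{Our Contributions}

We answer both questions. Say that an objective has \emph{order $k$} if it is a sum of terms, each involving the predictions of the model at no more than $k$ states with a common context. Next-token losses have order one, and the $\rho$-criterion has order $H$. Theorem~\ref{thm:main} and Corollary~\ref{cor:window} give the optimal factor for learners that make polynomially many calls to an optimizer:
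\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Objectives the optimizer accepts & Any output & Output in $\Pi$\\
\midrule
Order $1$ (next token) & $\Theta(H)$ & $\Theta(H)$\\
Windows of $k$ consecutive tokens & $\Theta(1+H/k)$ & $\Theta(1+H/k)$\\
Order $k\ge2$ & $\Theta(1+\sqrt H/k)$ & $\Theta(1+H/k^2)$\\
\bottomrule
\end{tabular}
\end{center}
To our knowledge, these are the first tight bounds for adaptive reductions to token-level training. The first row extends the next-token barrier to all such reductions. The last row shows that pairs of tokens already give $\sqrt H$ for every finite class, and that order $\Theta(\sqrt H)$ is necessary and sufficient for a constant factor.

The upper bounds (Theorem~\ref{thm:upper}) rest on an order-$k$ test of a candidate against a competitor. For $k\ge2$ the test is a martingale under the candidate and is bounded \emph{below} by $-O(1+\sqrt H/k)$. We build the candidate by defensive forecasting \citep{vts} against a smoothed best competitor. The smoothing uses the random perturbations of \citet{kv}, applied on a fixed sample as in \citet{sks}, so that the optimizer can sample competitors.

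The lower bounds (Theorem~\ref{thm:lower}) hide a good model among decoys whose order-$k$ statistics have the same means. The construction uses the duality between polynomial inequalities and bounded indistinguishability \citep{ns,bivw}. Polynomial inequalities also underlie the approximation lower bounds of \citet{dls} for halfspaces, and optimization oracles were studied in online learning by \citet{hk}.

\subsection*{Organization}

Section~\ref{sec:main} states the results and describes the learner and the hard instances. Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{sec:proofs} contains the longer proofs.

\subsection*{Setup and Notation}

A trajectory is $\tau=(x,a_1,\dots,a_H)$. The context $x$ lies in a measurable space, and the tokens lie in a finite vocabulary of size $A\ge2$. The $j$-th \emph{state} is $s_j=(x,a_1,\dots,a_{j-1})$. A \emph{policy} $\pi$ assigns measurably to each state $s$ a law $\pi(\cdot\mid s)$ on the vocabulary.

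\begin{asm}[Data]\label{asm:data}
The trajectories $\tau_1,\dots,\tau_n$ are i.i.d.\ from an arbitrary law $P$.
\end{asm}

\begin{asm}[Model class]\label{asm:class}
$\Pi$ is a finite set of policies, and the learner knows a number $L\ge\max(1,\log|\Pi|)$.
\end{asm}

We write $P_\pi$ for the law obtained by drawing $x$ as under $P$ and then drawing tokens from $\pi$. We set $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\opt=\min_{\pi\in\Pi}h^2(P,P_\pi)$. Recall that $h$ is a metric and that $h^2\le\TV\le\sqrt2\,h$. The symbol $\asymp$ denotes equality up to universal constant factors.

\begin{dfn}[Order-$k$ oracle]\label{def:oracle}
An objective of order $k$ is a finite sum
\[
f(\pi)=\sum_{l}f_l\bigl(\pi(\cdot\mid s_{l,1}),\dots,\pi(\cdot\mid s_{l,k})\bigr),
\]
where the $f_l$ are arbitrary real functions and the states within each term share a context. Given $f$, the oracle returns a maximizer of $f$ over $\Pi$, which the learner may then evaluate anywhere. Ties are broken by a fixed, unknown ordering of $\Pi$.
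\end{dfn}

The states need not occur in the data. Order one therefore includes log-loss with arbitrary signed weights, training on synthetic sequences, and distillation from any previously constructed model.

\begin{dfn}[Optimal factors]\label{def:factor}
An order-$k$ learner is a randomized procedure that receives $H,A,L,\varepsilon$ and the sample, and accesses $\Pi$ only through adaptive calls to the order-$k$ oracle. It is \emph{efficient} if, for fixed $H,A,k$, its sample size and number of calls are polynomial in $L$ and $1/\varepsilon$. It is \emph{proper} if its output belongs to $\Pi$.

Let $\mathsf C_k(H)$ be the infimum of all $C\ge1$ such that, for every vocabulary, some efficient order-$k$ learner satisfies \eqref{eq:goal} for all $P$, $\Pi$ and $\varepsilon\in(0,1)$. Define $\mathsf C_k^{\rm prop}(H)$ in the same way with proper learners.
\end{dfn}

\paragraph{The token contrast.}
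Let $\psi(u,v)=(u-v)/(u+v)$, with $\psi(0,0)=-1$. This is the statistic in the robust test of \citet{suresh}. Our convention makes it continuous in $v\ge0$ for each fixed $u\ge0$. For policies $q,\pi$ and a trajectory $\tau$, write $q_j=q(\cdot\mid s_j)$ and $\pi_j=\pi(\cdot\mid s_j)$, and let $q_j[\cdot]$ and $\pi_j[\cdot]$ denote the corresponding expectations. Put
\[
\psi_j(a)=\psi\bigl(\pi_j(a),q_j(a)\bigr),\qquad
\Delta_j=\pi_j[\psi_j^2]+q_j[\psi_j^2]\in[0,2],\qquad
U_j=\sum_{l<j}\Delta_l,\qquad U=U_{H+1}.
\]
Thus $\Delta_j$ is the triangular discrimination between $\pi_j$ and $q_j$, and
\begin{equation}\label{eq:drift}
\pi_j[\psi_j]-q_j[\psi_j]=\Delta_j,\qquad h^2(\pi_j,q_j)\le\Delta_j.
\end{equation}

The next lemma passes from tokens to sequences. It is a variant of known chain rules for the Hellinger distance \citep{jayram,fhqr}, and is proved in Section~\ref{sec:prelim}.

\begin{lem}[Chain rule]\label{lem:chain}
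For all policies $q$ and $\pi$,
\[
h^2(P_q,P_\pi)\le18\min\bigl\{\E_{P_q}[U\wedge1],\ \E_{P_\pi}[U\wedge1]\bigr\}.
\]
\end{lem}

\section{Main Results}\label{sec:main}

The following theorem identifies the optimal factor for every order and every sequence length.

\begin{thm}[Optimal error amplification]\label{thm:main}
For all $H\ge1$,
\[
\mathsf C_1(H)\asymp H,\qquad
\mathsf C_k(H)\asymp1+\frac{\sqrt H}{k}\quad(k\ge2),\qquad
\mathsf C_k^{\rm prop}(H)\asymp1+\frac{H}{k^2}\quad(k\ge1).
\]
\end{thm}

It follows from two quantitative statements.

\begin{thm}[Upper bounds]\label{thm:upper}
There is a universal constant $C$ with the following property. Under Assumptions~\ref{asm:data}--\ref{asm:class}, for every $k\ge1$ and $\varepsilon\in(0,1)$, the learner of Section~\ref{sec:learner} uses at most $(HA/\varepsilon)^{C}L$ trajectories and $(HA/\varepsilon)^{Ck}L^2$ calls to the order-$k$ oracle. It returns a policy $\hat q$ and a member $\hat\pi\in\Pi$ such that
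\begin{align*}
\E\,h^2(P,P_{\hat q})&\le C\Bigl(1+\frac{\sqrt H}{k}\Bigr)\opt+\varepsilon&&\text{if }k\ge2,\\
\E\,h^2(P,P_{\hat\pi})&\le C\Bigl(1+\frac{H}{k^2}\Bigr)\opt+\varepsilon&&\text{if }k\ge1.
\end{align*}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Consider one of the following cases:
\begin{enumerate}
\item[(i)] arbitrary learners, $k=1$, and $\alpha=1/H$;
\item[(ii)] arbitrary learners, $k\ge2$, and $\alpha=4k/\sqrt H$;
\item[(iii)] proper learners, $k\ge1$, and $\alpha=2k^2/H$.
\end{enumerate}
Suppose $\alpha\le1/10$. There is $\gamma=\gamma(H,k)>0$ such that, for all large $L$, some random instance $(P,\Pi)$ with $\log|\Pi|\le L$ satisfies
\[
\E\,\opt\le\alpha\qquad\text{and}\qquad\E\,h^2(P,P_{\hat q})\ge\frac1{150}
\]
for every such order-$k$ learner using at most $e^{\gamma L}$ trajectories and oracle calls. The vocabulary is binary, and all next-token probabilities of members of $\Pi$ lie in $[1/4,3/4]$.
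\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper}, using $\hat\pi$ when $k=1$. Conversely, suppose an efficient learner has factor $C\ge1$. If $\alpha\le1/10$, take $\varepsilon=1/300$, let $L$ be large, and average \eqref{eq:goal} over the instance of Theorem~\ref{thm:lower}. This gives $C\ge1/(300\alpha)$. If $\alpha>1/10$, the same inequality follows from $C\ge1$.
\end{proof}

\begin{rem}[Scope of the lower bounds]
Theorem~\ref{thm:lower} allows unlimited computation between calls and objectives with arbitrarily many terms. It concerns black-box access and factors that are uniform in the size of the class. It does not apply to algorithms that exploit a known parametrization. In particular, part (iii) shows that the proper $\sqrt H$ guarantee of \citet{jiang} has no black-box analogue at any fixed order.
\end{rem}

\subsection{Application to Multi-Token Prediction}

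Multi-token prediction trains a model on several upcoming tokens at once \citep{gloeckle}. To formalize losses of this kind, define a \emph{window-$k$ objective} as a finite sum of terms, each an arbitrary function of the law of the next $k$ tokens at some state (fewer at the end of the sequence).

\begin{cor}[Consecutive tokens]\label{cor:window}
With an oracle for window-$k$ objectives, the optimal factor is of order $1+H/k$, both for arbitrary and for proper learners.
\end{cor}

\begin{proof}
Let $H'=\lceil H/k\rceil$. For the upper bound, treat each block of $k$ tokens as one token, padding the last block. An order-one objective for the block model is a window-$k$ objective, so Theorem~\ref{thm:upper} gives a proper learner with factor $O(H')$.

For the lower bound, place the tokens of an instance of length $H'$ at positions $1,k+1,2k+1,\dots$. Fill the other positions with independent uniform tokens, under $P$ and under every policy. This preserves $\opt$. A window contains at most one original token, so each window objective has order one in the original instance. Marginalizing the output to the original positions cannot increase its Hellinger error. The factor is therefore at least $\mathsf C_1(H')$.
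\end{proof}

Thus a window must have length of order $\sqrt H$ to match a loss on arbitrary pairs of tokens.

\subsection{A Low-Order Test Bounded from Below}\label{sec:test}

The sum of the centered contrasts $\psi_j(a_j)-q_j[\psi_j]$ measures the evidence for $\pi$ against $q$. An atypical trajectory can drive this sum down to order $-H$, which is the source of amplification. We limit this effect in two ways. A polynomial weight switches the test off once the accumulated discrepancy $U_j$ is large. A quadratic term, reminiscent of the one in the influence function of \citet{catoni}, then bounds the test from below.

\paragraph{Parameters.}
Set $r=1$ if $k=1$, and $r=\min\{\lfloor(k+2)/4\rfloor,\lfloor\sqrt H\rfloor\}$ if $k\ge2$. Put
\[
J=\frac{6H}{r^2},\qquad
\lambda=\begin{cases}0&k=1,\\1/(32\sqrt J)&k\ge2,\end{cases}\qquad
K=\begin{cases}66H&k=1,\\23\sqrt J&k\ge2.\end{cases}
\]
Since $r\ge\min(k/5,\sqrt H/2)$, we have
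\begin{equation}\label{eq:J}
6\le J\le24+150H/k^2,\qquad K\le23J.
\end{equation}
The weight is the Jackson kernel, defined on $[0,2H]$ by
\[
W(2H\sin^2\theta)=\Bigl(\frac{\sin r\theta}{r\sin\theta}\Bigr)^4,\qquad W(0)=1.
\]
It is a polynomial of degree $2r-2$ with values in $[0,1]$; see Lemma~\ref{lem:weight}. For $r=1$ it is identically one.

\begin{dfn}[Test of $\pi$ against $q$]\label{def:test}
Let $W_j=W(U_j)$, $z_j=\psi_j(a_j)-q_j[\psi_j]$ and $X_j=\sum_{l\le j}W_lz_l$. Define
\begin{align*}
F_j(a)&=W_j(1+2\lambda X_{j-1})\,\psi_j(a)+2\lambda W_j^2\,\psi_j(a)^2,\\
M(q,\pi;\tau)&=\sum_{j=1}^H\bigl(F_j(a_j)-q_j[F_j]\bigr),\qquad
D(q,\pi;\tau)=\sum_{j=1}^HW_j\Delta_j.
\end{align*}
\end{dfn}

The next result says that a policy close to the data detects every bad candidate. The price of misspecification is $K$.

\begin{prop}[Power under misspecification]\label{prop:power}
For policies $q,\pi$, let $I(q,\pi)=\int D(q,\pi;\cdot)\sqrt{dP\,dP_\pi}$. Then
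\[
\E_P\,M(q,\pi;\tau)\ge\frac14I(q,\pi)-K\,h^2(P,P_\pi).
\]
\end{prop}

\subsection{The Learner}\label{sec:learner}

By Proposition~\ref{prop:power}, it suffices to produce candidates against which no member of $\Pi$ scores well on average. Fix $\eta=c\varepsilon$, where $c>0$ is a small universal constant.

\paragraph{Rounding.}
Let $G=\lceil H^2A/\eta\rceil$. Round each next-token law, by a fixed rule, to a probability vector with entries in $\{0,1/G,\dots,1\}$, moving each entry by at most $1/G$. Composing an objective with this rule preserves its order. We may therefore run the learner on the rounded class. From now on all policies in $\Pi$ are rounded; Section~\ref{sec:proof-upper} accounts for the error.

\begin{dfn}[Neutral policy]\label{def:neutral}
Given an array $(\pi^{j,l})_{j\le H,\,l\le m}$ of policies in $\Pi$, define $q$ recursively along each trajectory. At the state $s_j$, let $\bar F(a;y_a)$ be the average of $F_j(a)$ over $\pi\in\{\pi^{j,1},\dots,\pi^{j,m}\}$, counted with multiplicity, when $q_j$ is set to the probability vector $y$. Choose $q_j=y$ such that
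\begin{equation}\label{eq:neutral}
\max_a\bar F(a;y_a)\le\sum_ay_a\bar F(a;y_a)+\frac1m.
\end{equation}
\end{dfn}

\begin{prop}[Neutrality]\label{prop:neutral}
A solution of \eqref{eq:neutral} can be found by a deterministic rule in $\mathrm{poly}(H,A,G,m)$ steps. If the array is drawn i.i.d.\ from a law $\mu$ on $\Pi$, then for every fixed trajectory $\tau$,
\[
\E\int M(q,\pi;\tau)\,\mu(d\pi)\le\frac{9AGH^2}{\sqrt m}.
\]
\end{prop}

This bound holds for all trajectories, however atypical. The learner therefore never has to identify outliers.

\paragraph{Features.}
For each sample trajectory $\tau_i$, with states $s_{i,j}$, form all products of $k$ indicators $\one\{\pi(a\mid s_{i,j})=v\}$, where $v$ is a grid value and repetitions are allowed. Collect them in a vector $\Phi(\pi)\in\{0,1\}^d$, with $d=n(HA(G+1))^k$. Every linear function of $\Phi$ is an objective of order $k$. Let $\hat M$ and $\hat D$ denote the sample averages of $M$ and $D$.

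\begin{lem}[Order of the test]\label{lem:order}
For every $q$, the functions $\hat M(q,\cdot)$ and $\hat D(q,\cdot)$ are linear in $\Phi$. Moreover, $\hat M(q,\pi)=\langle g(q),\Phi(\pi)\rangle$ for an explicit vector with $\|g(q)\|_1\le B:=2H^2(6A(G+1))^k$.
\end{lem}

\paragraph{Algorithm.}
Set
\[
m=\Bigl\lceil\bigl(9AGH^2/\eta\bigr)^2\Bigr\rceil,\qquad
n=\Bigl\lceil32H^4(mH+3)L/\eta^2\Bigr\rceil,\qquad
T=\Bigl\lceil\bigl((d+2)B/\eta\bigr)^2\Bigr\rceil.
\]
\begin{enumerate}
\item For $t=1,\dots,T$, call the oracle $mH$ times on
\[
\pi\mapsto\sum_{t'<t}\hat M(q^{t'},\pi)+\langle\xi,\Phi(\pi)\rangle,
\]
each time with a fresh $\xi$ uniform on $[0,B\sqrt T]^d$. Let $q^t$ be the neutral policy of the returned array.
\item Let $\hat q=q^t$ for a uniformly random $t\le T$.
\item With one more call, obtain $\hat\pi\in\arg\min_{\pi\in\Pi}\hat D(\hat q,\pi)$.
\end{enumerate}

The policy $\hat q$ is described by $mH$ members of $\Pi$. Its next-token law at any state is computed from their predictions along the prefix.

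\subsection{Hiding a Policy from the Oracle}\label{sec:hard}

The hard instances have vocabulary $\{\pm1\}$ and a uniform context in $[N]$. Let $\Omega=\{-1,0,1\}^H$. For $b\in\Omega$, let
\[
p_b(a)=\prod_{j=1}^H\frac{1+b_ja_j/2}{2},\qquad a\in\{\pm1\}^H.
\]
An array $\mathbf b=(b_x)_{x\le N}\in\Omega^N$ defines the policy $\pi_{\mathbf b}$ that generates tokens from $p_{b_x}$ in context $x$. On these policies, an objective of order $k$ takes the form
\begin{equation}\label{eq:additive}
f(\mathbf b)=\sum_{x=1}^Nf_x(b_x),\qquad\text{each $f_x$ a sum of functions of at most $k$ coordinates.}
\end{equation}

Call two measures on $\Omega$ \emph{$k$-equivalent} if their marginals agree on every set of at most $k$ coordinates. Let $\Lambda^0$ be uniform on $\{\pm e_1,\dots,\pm e_H\}$, and let $\Gamma^0(a,b)=\Lambda^0(b)p_b(a)$. Under $\Gamma^0$ the tokens follow the policy exactly. The next proposition shows that a perturbation of mass $\alpha$ removes all order-$k$ evidence of this.

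\begin{prop}[Matching marginals]\label{prop:gadget}
In cases (i) and (ii) of Theorem~\ref{thm:lower}, there are mutually $k$-equivalent laws $(\Gamma_a)_{a\in\{\pm1\}^H}$ with full support on $\Omega$ such that
\[
\Gamma(a,b):=2^{-H}\Gamma_a(b)\ge(1-\alpha)\,\Gamma^0(a,b)\qquad\text{for all }a,b.
\]
In case (iii), there are $k$-equivalent laws $\Gamma$ and $\Lambda$ with full support on $\Omega$ such that $\Gamma(0)\ge1-\alpha$ and $\Lambda(0)\le\alpha$.
\end{prop}

Matching marginals equalize the means of an objective, whereas an optimizer responds to its extreme values. The following lemma bridges this gap.

\begin{lem}[From equal means to comparable tails]\label{lem:tails}
Let $\Lambda,\Gamma_1,\dots,\Gamma_N$ be laws on a finite set that give mass at least $p>0$ to every point. Let $f(\mathbf b)=\sum_xf_x(b_x)$, where $\E_{\Gamma_x}f_x=\E_\Lambda f_x$ for every $x$. Then every set $S=\{f>t\}$ satisfies
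\[
\Lambda^{\otimes N}(S)\ge\Bigl(\frac p{20}\Bigr)^2\bigl[(\Gamma_1\otimes\dots\otimes\Gamma_N)(S)\bigr]^{8/p^3}.
\]
\end{lem}

The exponent does not depend on $N$ or on $f$. Hence $N^{O(1)}$ decoys suffice to match or outscore the hidden policy, with high probability, on any given objective.

\section{Conclusion}\label{sec:conclusion}

For general model classes, the optimal error amplification is determined by how many tokens a training loss can couple. Next-token optimization gives $\Theta(H)$ however it is used. Pairs of tokens give $\Theta(\sqrt H)$, provided that distant positions may be paired and the output may leave the class. Higher orders reduce the factor to $\Theta(1+\sqrt H/k)$.

Three questions remain. Our sample size is linear in $\log|\Pi|$ but is a large polynomial in $H$, $A$ and $1/\varepsilon$; we do not know whether the same factors are attainable with $O(\log|\Pi|/\varepsilon)$ trajectories. The exponent $\gamma$ in Theorem~\ref{thm:lower} decays rapidly with $H$, and it would be useful to have hard classes with $\log|\Pi|$ polynomial in $H$. Finally, our lower bounds do not cover losses whose individual terms couple different contexts.

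\appendix
\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:proof-power}--\ref{sec:proof-upper} prove the upper bounds, and Sections~\ref{sec:proof-gadget}--\ref{sec:proof-lower} prove the lower bounds.

\subsection{Technical Preliminaries}\label{sec:prelim}

For nonnegative $u,v$ we have $u\le2v+2(\sqrt u-\sqrt v)^2$ and $u+v=2\sqrt{uv}+(\sqrt u-\sqrt v)^2$. Hence, for laws $Q,Q'$ and a function $0\le Y\le y_0$,
\begin{align}
\E_QY&\le2\,\E_{Q'}Y+4y_0\,h^2(Q,Q'),\label{eq:change}\\
\E_QY+\E_{Q'}Y&\le2\int Y\sqrt{dQ\,dQ'}+2y_0\,h^2(Q,Q').\label{eq:overlap}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\sigma$ be the first $j$ with $U_j+\Delta_j>1$, and $\sigma=\infty$ if there is none. The quantity $y_j=\Delta_j\one\{j<\sigma\}+\one\{j=\sigma\}$ is a function of $s_j$. Its sum $Y=\sum_jy_j$ satisfies $Y\le2(U\wedge1)$.

Let $R_j$ be the geometric mean of the laws of $s_j$ under $P_q$ and $P_\pi$, where $s_{H+1}=\tau$. Put $m_j=R_j(\sigma\ge j)$. Then $m_1=1$ and, by \eqref{eq:drift},
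\[
m_{j+1}=\int\one\{\sigma>j\}\bigl(1-h^2(q_j,\pi_j)\bigr)\,dR_j\ge m_j-\int y_j\,dR_j.
\]
Write $h^2=h^2(P_q,P_\pi)$. The total mass of $R_{H+1}$ is $1-h^2\ge m_{H+1}$. Summing over $j$ and applying the Cauchy--Schwarz inequality,
\[
h^2\le\sum_j\int y_j\,dR_j\le\sqrt{\E_{P_q}Y\cdot\E_{P_\pi}Y}.
\]
With $E=\E_{P_\pi}Y$, inequality \eqref{eq:change} gives $h^4\le E(2E+8h^2)$. Thus $h^2\le9E\le18\,\E_{P_\pi}[U\wedge1]$. The other bound follows because $U$ is symmetric in $q$ and $\pi$.
\end{proof}

\begin{lem}[Properties of the weight]\label{lem:weight}
The function $t\mapsto W(2Ht)$ is a polynomial of degree $2r-2$ whose coefficients have absolute sum at most $6^{2r-2}$. Moreover $0\le W\le1$, and on every trajectory
\[
\tfrac12(U\wedge1)\le D\le J.
\]
\end{lem}

\begin{proof}
Let $t=\sin^2\theta$, $u=2Ht$ and $u_0=2H/r^2\ge2$. With $T_l$ the Chebyshev polynomials,
\[
\sqrt{W(u)}=\frac1{r^2}\sum_{l,l'=1}^r\cos\bigl(2(l-l')\theta\bigr)=\frac1{r^2}\sum_{l,l'=1}^rT_{|l-l'|}(1-2t).
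\]
The coefficients of $T_l(1-2t)$ alternate in sign, so their absolute sum is $T_l(3)\le6^l$. This proves the first statement and $W\le1$.

Next, $\cos2l\theta\ge1-2l^2t$ and $\sum_{l,l'}(l-l')^2\le r^4/6$ give $\sqrt{W(u)}\ge1-u/(3u_0)$. Hence $W\ge1/2$ on $[0,1]$. The $\Delta_j$ with $U_j\le1$ sum to at least $U\wedge1$, which gives the lower bound on $D$.

Finally, $W(u)\le w(u):=\min\{1,(u_0/u)^2\}$, and $w$ is nonincreasing. If $u\in[U_j,U_{j+1}]$, then $U_j\ge(u-2)_+$. Therefore
\[
D\le\int_0^\infty w\bigl((u-2)_+\bigr)\,du=2+2u_0\le3u_0=J.\qedhere
\]
\end{proof}

Together, Lemmas~\ref{lem:chain} and~\ref{lem:weight} give
\begin{equation}\label{eq:chainD}
h^2(P_q,P_\pi)\le36\min\bigl\{\E_{P_q}[D\wedge1],\ \E_{P_\pi}[D\wedge1]\bigr\}.
\end{equation}

\begin{lem}[Perturbed leader, \citealp{kv}]\label{lem:ftpl}
Let $\Phi:\Pi\to\{0,1\}^d$, and let $g_1,\dots,g_T$ satisfy $\|g_t\|_1\le B$. Let $\mu_t$ be the law of the first maximizer of $\langle\xi+\sum_{t'<t}g_{t'},\Phi(\cdot)\rangle$, with $\xi$ uniform on $[0,B\sqrt T]^d$. Then, for every $\pi\in\Pi$,
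\[
\sum_{t=1}^T\langle g_t,\Phi(\pi)\rangle\le\sum_{t=1}^T\int\langle g_t,\Phi\rangle\,d\mu_t+(d+2)B\sqrt T.
\]
\end{lem}

\begin{proof}
Fix $\xi$, put $g_0=\xi$, and let $\pi^t$ be the maximizer at round $t$. Induction on $T$ gives $\sum_{t=0}^T\langle g_t,\Phi(\pi)\rangle\le\sum_{t=0}^T\langle g_t,\Phi(\pi^{t+1})\rangle$. Averaging over $\xi$ yields the claim with $\mu_{t+1}$ in place of $\mu_t$ and remainder $dB\sqrt T$. Translating the cube by $g_t$ changes its uniform law by at most $1/\sqrt T$ in total variation. Replacing $\mu_{t+1}$ by $\mu_t$ therefore costs at most $2B/\sqrt T$ per round.
\end{proof}

The lemma holds for every sequence $(g_t)$, so it applies pathwise to a random sequence.

\begin{lem}[Representing a derivative]\label{lem:dual}
There are real signed measures $\omega$ on $[-1,1]$ and $\omega'$ on $[0,1]$, of total variation norm at most $2k$ and $2k^2$ respectively, such that
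\[
v'(0)=\int v\,d\omega\quad\text{if }\deg v\le2k,\qquad
v'(0)=\int v\,d\omega'\quad\text{if }\deg v\le k,
\]
for polynomials $v$ with complex coefficients.
\end{lem}

\begin{proof}
For real $v$, Bernstein's inequality gives $|v'(0)|\le(\deg v)\sup_{[-1,1]}|v|$, and Markov's inequality gives $|v'(0)|\le2(\deg v)^2\sup_{[0,1]}|v|$ \citep[Chapter~5]{be}. Apply the Hahn--Banach and Riesz representation theorems, and extend by linearity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}\label{sec:proof-power}

Write $X=X_H$, $I=I(q,\pi)$ and $\zeta=h^2(P,P_\pi)$. Let $f$ and $f_\pi$ be densities of $P$ and $P_\pi$ with respect to a common measure. By \eqref{eq:overlap} and Lemma~\ref{lem:weight},
\begin{equation}\label{eq:ED}
\E_PD+\E_{P_\pi}D\le2I+2J\zeta.
\end{equation}
By \eqref{eq:drift}, $Z:=X-D=\sum_jW_j(\psi_j(a_j)-\pi_j[\psi_j])$. Since $W_j$ is a function of $s_j$, this is a sum of martingale differences under $P_\pi$. Hence $\E_{P_\pi}Z=0$ and $\E_{P_\pi}Z^2\le\E_{P_\pi}D$. The Cauchy--Schwarz inequality and \eqref{eq:ED} give
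\begin{align*}
\int Z\sqrt{ff_\pi}=\int Z\sqrt{f_\pi}\,\bigl(\sqrt f-\sqrt{f_\pi}\bigr)
&\ge-\sqrt{2\zeta(2I+2J\zeta)}\\
&\ge-2\sqrt{\zeta I}-2\sqrt J\,\zeta\ \ge\ -\frac I4-6\sqrt J\,\zeta.
\end{align*}

Let $0<\kappa\le1/32$. Completing the square in $\sqrt f\,X$ gives the pointwise bound
\[
f\,(X+\kappa X^2)\ge\sqrt{ff_\pi}\,X-\frac{(\sqrt f-\sqrt{f_\pi})^2}{4\kappa}.
\]
Also, $4\kappa\,\E_PD\le I/4+8\kappa J\zeta$ by \eqref{eq:ED}. Integrating and using $X=D+Z$,
\begin{equation}\label{eq:core}
\E_P\bigl[X+\kappa X^2-4\kappa D\bigr]\ge\frac I2-\Bigl(\frac1{2\kappa}+8\kappa J+6\sqrt J\Bigr)\zeta.
\end{equation}

\medskip\noindent\emph{Case $k\ge2$.}
Since $X^2=\sum_j(2X_{j-1}W_jz_j+W_j^2z_j^2)$,
\[
M=X+\lambda X^2+\lambda\sum_jW_j^2\bigl(2\psi_j(a_j)^2-z_j^2-2q_j[\psi_j^2]\bigr).
\]
Now $z_j^2\le2\psi_j(a_j)^2+2q_j[\psi_j^2]$ and $W_j^2q_j[\psi_j^2]\le W_j\Delta_j$. Therefore
\[
M\ge X+\lambda X^2-4\lambda D.
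\]
In particular $M\ge-9\sqrt J$ on every trajectory. Taking $\kappa=\lambda$ in \eqref{eq:core} gives $\E_PM\ge I/2-23\sqrt J\,\zeta$.

\medskip\noindent\emph{Case $k=1$.}
Here $M=X$, $J=6H$, $|X|\le2H$ and $D\le2H$. Thus $\E_{P_\pi}X^2\le2\,\E_{P_\pi}[D^2+Z^2]\le6H\,\E_{P_\pi}D$. By \eqref{eq:change} and \eqref{eq:ED},
\[
\E_PX^2\le12H(2I+12H\zeta)+16H^2\zeta=24HI+160H^2\zeta.
\]
Take $\kappa=1/(96H)$ in \eqref{eq:core} and subtract $\kappa\,\E_PX^2$. This yields
\[
\E_PX\ge\frac I4-\Bigl(48H+\frac12+6\sqrt{6H}+\frac{5H}3\Bigr)\zeta\ge\frac I4-66H\zeta,
\]
as claimed. \qed

\subsection{Proofs of Proposition~\ref{prop:neutral} and Lemma~\ref{lem:order}}

\begin{proof}[Proof of Proposition~\ref{prop:neutral}]
Write $F_j(a)=c(\pi)\psi(\pi_j(a),y_a)+c'(\pi)\psi(\pi_j(a),y_a)^2$, where $c=W_j(1+2\lambda X_{j-1})$ and $c'=2\lambda W_j^2$. These coefficients depend on $q$ only through $q_1,\dots,q_{j-1}$. Since $|X_{j-1}|\le2H$ and $\lambda\le1/32$,
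\begin{equation}\label{eq:bounds}
\sup|c|+\sup|c'|\le2H,\qquad\text{and hence}\qquad|M|\le4H^2.
\end{equation}

\emph{Existence.}
For a grid value $v$, the function $\psi(v,\cdot)$ is $2G$-Lipschitz. Hence the potential $V(y)=\sum_a\int_0^{y_a}\bar F(a;u)\,du$ satisfies $|V|\le2H$ on the simplex, and its gradient is $\beta$-Lipschitz with $\beta=8GH$. Suppose \eqref{eq:neutral} fails at the token $a$. Replacing $y$ by $y+t(e_a-y)$ increases $V$ by at least $t/m-\beta t^2$, which equals $1/(4\beta m^2)$ for $t=1/(2\beta m)$. Starting from the uniform vector and always using the first violating token, we reach \eqref{eq:neutral} within $16H\beta m^2$ updates.

\emph{Sampling error.}
Fix $j$ and condition on the first $j-1$ rows of the array. Then $c$ and $c'$ are fixed functions of $\pi$, and row $j$ is still i.i.d.\ from $\mu$. Let $\hat\mu$ be its empirical measure. Uniformly in $y$ and $a$,
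\[
\Bigl|\int F_j(a)\,d(\mu-\hat\mu)\Bigr|\le\sum_{a',v}\Bigl(\Bigl|\int c\,\one\{\pi_j(a')=v\}\,d(\mu-\hat\mu)\Bigr|+\Bigl|\int c'\,\one\{\pi_j(a')=v\}\,d(\mu-\hat\mu)\Bigr|\Bigr).
\]
The right side has expectation at most $2HA(G+1)/\sqrt m\le4AGH/\sqrt m$. Combining this with \eqref{eq:neutral},
\[
\E\int\bigl(F_j(a_j)-q_j[F_j]\bigr)\,d\mu\le\frac1m+\frac{8AGH}{\sqrt m}\le\frac{9AGH}{\sqrt m}.
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Fix $q$ and a sample trajectory, and put $\ell=A(G+1)$. Call the absolute sum of the coefficients of a polynomial its \emph{weight}. Each of $\Delta_j$, $z_j$ and $z_j':=\psi_j(a_j)^2-q_j[\psi_j^2]$ is a linear form of weight at most $\ell$ in the indicators $\one\{\pi_j(a)=v\}$.

By Lemma~\ref{lem:weight}, $W_j$ has degree at most $2r-2$ and weight at most $(6\ell)^{2r-2}$. Thus $X_j$ and $D$ have degree at most $2r-1\le k$ and weight at most $H(6\ell)^{2r-1}$. Finally,
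\[
M=X_H+2\lambda\sum_jW_jX_{j-1}z_j+2\lambda\sum_jW_j^2z_j'.
\]
For $k=1$ only the first term is present. For $k\ge2$ the degree is at most $4r-2\le k$. In both cases the weight is at most $2H^2(6\ell)^k$. There is no constant term, and a monomial of degree below $k$ is a feature because indicators may be repeated. Averaging over the sample proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

We first work with the rounded class. Let $\pi^\circ$ minimize $h^2(P,P_\pi)$ over it, and let $\zeta$ be the minimum.

\emph{Generalization.}
A neutral policy is determined by its array. Every $q^t$ therefore belongs to a set $\mathcal Q$ of size at most $|\Pi|^{mH}$ that does not depend on the sample. Let $\Xi$ be the largest of the deviations $|\hat M-\E_PM|$ and $|\hat D-\E_PD|$ over $\mathcal Q\times\Pi$. Both $|M|$ and $D$ are at most $4H^2$, so Hoeffding's maximal inequality gives
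\[
\E\,\Xi\le4H^2\sqrt{\frac{2\log(4|\Pi|^{mH+1})}{n}}\le\eta.
\]

\emph{No competitor wins.}
Given the sample and the earlier rounds, the array of round $t$ is i.i.d.\ from the law $\mu_t$ of Lemma~\ref{lem:ftpl}, with $g_t=g(q^t)$. Applying Proposition~\ref{prop:neutral} to each sample trajectory gives $\E\int\hat M(q^t,\pi)\,\mu_t(d\pi)\le\eta$. Lemma~\ref{lem:ftpl} and the choice of $T$ then give $\E\,\hat M(\hat q,\pi^\circ)\le2\eta$. Hence $\E\,\E_PM(\hat q,\pi^\circ;\tau)\le3\eta$, and Proposition~\ref{prop:power} yields
\begin{equation}\label{eq:EI}
\E\,I\le4K\zeta+12\eta,\qquad\text{where }I=I(\hat q,\pi^\circ).
\end{equation}

\emph{The policy $\hat q$.}
By \eqref{eq:overlap}, $\E_{P_{\pi^\circ}}[D(\hat q,\pi^\circ)\wedge1]\le2I+2\zeta$. The triangle inequality and \eqref{eq:chainD} give
\begin{equation}\label{eq:qhat}
h^2(P,P_{\hat q})\le2\zeta+2h^2(P_{\hat q},P_{\pi^\circ})\le144\,I+146\,\zeta.
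\end{equation}
With \eqref{eq:EI}, we obtain $\E\,h^2(P,P_{\hat q})=O(K\zeta+\eta)$.

\emph{The policy $\hat\pi$.}
By the definition of $\hat\pi$ and \eqref{eq:ED},
\[
\E_PD(\hat q,\hat\pi)\le\E_PD(\hat q,\pi^\circ)+2\Xi\le2I+2J\zeta+2\Xi.
\]
By \eqref{eq:chainD} and \eqref{eq:change},
\[
h^2(P_{\hat q},P_{\hat\pi})\le36\,\E_{P_{\hat q}}[D(\hat q,\hat\pi)\wedge1]\le72\,\E_PD(\hat q,\hat\pi)+144\,h^2(P,P_{\hat q}).
\]
Combining these bounds with \eqref{eq:EI}, \eqref{eq:qhat} and $K\le23J$ gives $\E\,h^2(P,P_{\hat\pi})=O(J\zeta+\eta)$.

\emph{Rounding and resources.}
Rounding changes $P_\pi$ by at most $HA/(2G)\le\eta/(2H)$ in total variation, and hence in $h^2$. Therefore $\zeta\le2\,\opt+\eta/H$. Returning the unrounded version of $\hat\pi$ at most doubles its error and adds $\eta$. Since $J$ and $K$ are $O(H)$, the two errors are $O(K\,\opt+\eta)$ and $O(J\,\opt+\eta)$. The stated inequalities follow from \eqref{eq:J} when $c$ is small enough. The learner uses $n$ trajectories and $TmH+1$ calls, which satisfy the stated bounds. \qed

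\subsection{Proof of Proposition~\ref{prop:gadget}}\label{sec:proof-gadget}

Let $\mathcal U$ be the uniform law on $\Omega$. For $b=\pm e_j$ we have $p_b(a)=2^{-H}(1+\langle a,b\rangle/2)$. Thus $2^H\Gamma^0(a,\cdot)=\Lambda^0+\sigma_a$ is a probability measure, where
\[
\sigma_a=\frac1{4H}\sum_{j=1}^H\bigl(\delta_{a_je_j}-\delta_{-a_je_j}\bigr).
\]

\medskip\noindent\emph{Case (i).}
Set
\[
\Gamma_a=\frac{\Lambda^0+\sigma_a+(\delta_{-a}+\mathcal U)/(2H)}{1+1/H}.
\]
The $j$-th marginal of $\sigma_a+\delta_{-a}/(2H)$ is $(\delta_1+\delta_{-1})/(4H)$, which does not depend on $a$. The laws have full support, and $(1+1/H)^{-1}\ge1-\alpha$.

\medskip\noindent\emph{Case (ii).}
For $s\in[-1,1]$, define a complex product measure on $\Omega$ by
\[
\nu_{s,a}=\bigotimes_{j=1}^H\Bigl[(1-s^2)\,\delta_0+\sum_{v=\pm1}\frac12\Bigl(s^2+\frac{\mathrm i\,s\,v\,a_j}{\sqrt H}\Bigr)\delta_v\Bigr].
\]
Each factor has total mass one. Every marginal on at most $k$ coordinates is therefore a polynomial in $s$ of degree at most $2k$. Differentiating the product gives $\partial_s\nu_{s,a}|_{s=0}=2\mathrm i\sqrt H\,\sigma_a$. By Lemma~\ref{lem:dual}, the real signed measure
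\[
\sigma_a'=\frac1{2\sqrt H}\,\mathrm{Im}\int\nu_{s,a}\,\omega(ds)
\]
is $k$-equivalent to $\sigma_a$. In particular it has total mass zero.

The pointwise modulus $|\nu_{s,a}|$ does not depend on $a$, and its total mass is
\[
\Bigl(1-s^2+\sqrt{s^4+s^2/H}\Bigr)^H\le\Bigl(1+\frac1{2H}\Bigr)^H\le\sqrt e.
\]
Hence all the $|\sigma_a'|$ are dominated by a single measure of mass at most $\sqrt e\,k/\sqrt H$. Add a positive multiple of $\mathcal U$ to obtain a dominating measure $\Lambda^1$ with full support and mass $2k/\sqrt H=\alpha/2$. Set
\[
\Gamma_a=\frac{\Lambda^0+\sigma_a+2\Lambda^1-\sigma_a'}{1+\alpha}.
\]
This is a law with full support, because $2\Lambda^1-\sigma_a'\ge\Lambda^1$. It dominates $(1-\alpha)(\Lambda^0+\sigma_a)$. It is $k$-equivalent to $(\Lambda^0+2\Lambda^1)/(1+\alpha)$, which does not depend on $a$.

\medskip\noindent\emph{Case (iii).}
For $u\in[0,1]$ let $\nu_u=((1-u)\delta_0+u\delta_1)^{\otimes H}$. Its marginals on at most $k$ coordinates have degree at most $k$ in $u$. Its derivative at zero is $H(\Lambda^+-\delta_0)$, where $\Lambda^+$ is uniform on $\{e_1,\dots,e_H\}$. By Lemma~\ref{lem:dual}, $\sigma=H^{-1}\int\nu_u\,\omega'(du)$ is $k$-equivalent to $\Lambda^+-\delta_0$. Its positive and negative parts $\sigma_\pm$ thus have a common mass $\beta\le k^2/H$. Set
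\[
\Gamma=\frac{\delta_0+\sigma_++\mathcal U/H}{1+\beta+1/H},\qquad
\Lambda=\frac{\Lambda^++\sigma_-+\mathcal U/H}{1+\beta+1/H}.
\]
These laws are $k$-equivalent and have full support. The bounds on $\Gamma(0)$ and $\Lambda(0)$ follow from $\beta+1/H\le\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:tails}}

Let $\mathbf\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_N$, and assume $\mathbf\Gamma(S)>0$. We begin with a conditioning argument of \citet{csiszar}. Let $\nu_x$ be the $x$-th marginal of $\mathbf\Gamma(\cdot\mid S)$, and put $d_x=\|\nu_x-\Gamma_x\|_1$. Then $\sum_x\E_{\nu_x}f_x>t$. Relative entropy with respect to a product law is superadditive, so Pinsker's inequality gives
\[
\sum_xd_x^2\le2\sum_x\KL(\nu_x\|\Gamma_x)\le2\log\frac1{\mathbf\Gamma(S)}.
\]

If $d_x\le p/2$, set $\nu_x'=\Lambda+\nu_x-\Gamma_x$. This law gives mass at least $p/2$ to every point. It satisfies $\E_{\nu_x'}f_x=\E_{\nu_x}f_x$ and $\chi^2(\nu_x'\|\Lambda)\le d_x^2/p$. If $d_x>p/2$, let $\nu_x'$ be a point mass at a maximizer of $f_x$. Then $\E_{\nu_x'}f_x\ge\E_{\nu_x}f_x$ and $\chi^2(\nu_x'\|\Lambda)\le1/p\le4d_x^2/p^3$. The product $\nu'=\bigotimes_x\nu_x'$ therefore satisfies
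\[
\E_{\nu'}f>t,\qquad
1+\chi^2(\nu'\|\Lambda^{\otimes N})\le\exp\Bigl(\frac4{p^3}\sum_xd_x^2\Bigr)\le\mathbf\Gamma(S)^{-8/p^3}.
\]

Under $\nu'$, the variable $Y=f-\E_{\nu'}f$ is a sum of independent centered variables $Y_x$ with $Y_x^2\le(2/p)\,\E Y_x^2$ almost surely. Hence $\E Y^4\le(3+2/p)(\E Y^2)^2\le(5/p)(\E Y^2)^2$. If $Y$ is not almost surely zero, the Cauchy--Schwarz and H\"older inequalities give
\[
\nu'(Y\ge0)\ge\frac{(\E Y_+)^2}{\E Y^2}=\frac{(\E|Y|)^2}{4\,\E Y^2}\ge\frac{(\E Y^2)^2}{4\,\E Y^4}\ge\frac p{20}.
\]
The bound is trivial if $Y=0$ almost surely. Thus $\nu'(S)\ge p/20$. The lemma follows from $\nu'(S)^2\le\Lambda^{\otimes N}(S)\,\bigl(1+\chi^2(\nu'\|\Lambda^{\otimes N})\bigr)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Throughout, $H$ and $k$ are fixed and $o(1)$ refers to $L\to\infty$. Take the laws of Proposition~\ref{prop:gadget}. In cases (i) and (ii), let $\Lambda=2^{-H}\sum_a\Gamma_a$, which is the law of $b$ under $\Gamma$. Let $p>0$ be the smallest mass that any of these laws on $\Omega$ gives to a point. Put
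\[
\kappa=8/p^3,\qquad N=\lfloor e^{L/(\kappa+3)}\rfloor,\qquad\gamma=\frac1{5(\kappa+3)},\qquad\beta=(p/20)^2N^{-\kappa}.
\]
For large $L$, the learner uses at most $N^{1/4}$ trajectories and calls.

\medskip\noindent\emph{The decoys.}
The sets $\{f>t\}\subset\Omega^N$, with $f$ of the form \eqref{eq:additive}, have VC dimension at most $V=3^HN+1$. We use the $\varepsilon$-net theorem \citep{hw}: for any law on $\Omega^N$, there is a subset of its support, of size $O((V/\beta)\log(V/\beta))$, that meets every such set of probability at least $\beta/2$.

In cases (i) and (ii), apply it to $\Lambda^{\otimes N}$. In case (iii), apply it to $\Lambda^{\otimes N}$ conditioned on having at least $N/2$ nonzero rows. Since $\Lambda(0)\le1/10$, the excluded event has probability $e^{-\Omega(N)}\le\beta/2$. In all cases we obtain, for large $L$, a deterministic class $\Pi_0$ of size at most $N^{\kappa+2}$ such that every order-$k$ objective satisfies
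\begin{equation}\label{eq:net}
\Lambda^{\otimes N}\Bigl(f>\max_{\Pi_0}f\Bigr)<\beta.
\end{equation}

\medskip\noindent\emph{The instance.}
In cases (i) and (ii), draw the rows $b_x$ i.i.d.\ from $\Lambda$, and let $P$ generate tokens from $\Gamma(\cdot\mid b_x)$ in context $x$. In case (iii), draw the rows i.i.d.\ from $\Gamma$, and let $P$ generate uniform tokens. Set $\Pi=\Pi_0\cup\{\pi_{\mathbf b}\}$, with $\pi_{\mathbf b}$ last in the tie-breaking order unless it already lies in $\Pi_0$. Then $\log|\Pi|\le L$.

In cases (i) and (ii), write $\Gamma=(1-\alpha)\Gamma^0+\alpha\Gamma^1$ for a law $\Gamma^1$. Conditioning on $b$ expresses $\Gamma(\cdot\mid b)$ as a mixture of $p_b$ and another law, and the weight of the latter has mean $\alpha$. Since $h^2\le\TV$, we get $\E\,\opt\le\E\,h^2(P,P_{\pi_{\mathbf b}})\le\alpha$. In case (iii) the same bound holds because $p_0$ is uniform and $\Gamma(0)\ge1-\alpha$.

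\medskip\noindent\emph{The oracle does not reveal $\pi_{\mathbf b}$.}
Consider a second run of the learner, with the same sample and random seed, in which the oracle optimizes over $\Pi_0$ only. Its objectives $f^1,f^2,\dots$ and its output $\hat q_0$ are functions of the sample and the seed. The two runs coincide unless $f^t(\mathbf b)>\max_{\Pi_0}f^t$ for some $t$.

The sampled contexts are distinct with probability at least $1-N^{-1/2}$. Condition on such a sample and on the seed. The rows of $\mathbf b$ remain independent. In cases (i) and (ii), a row has law $\Gamma_a$ if its context was observed with tokens $a$, and law $\Lambda$ if its context was not observed. In case (iii), every row has law $\Gamma$. All these laws are $k$-equivalent to $\Lambda$, so Lemma~\ref{lem:tails} applies to each $f^t$. With \eqref{eq:net}, it shows that $f^t(\mathbf b)>\max_{\Pi_0}f^t$ has conditional probability below $1/N$. A union bound over the calls gives
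\begin{equation}\label{eq:couple}
\mathbb P(\hat q\ne\hat q_0)\le N^{-1/2}+N^{-3/4}=o(1).
\end{equation}

\medskip\noindent\emph{The error in cases (i) and (ii).}
Fix any law $Q$ on $\{\pm1\}^H$, and let
\[
\varphi(a,b)=\langle a,b\rangle\,\one\bigl\{b\in\{\pm e_1,\dots,\pm e_H\}\bigr\}\in[-1,1].
\]
Its mean is $1/2$ under $\Gamma^0$ and $0$ under $Q\otimes\Lambda^0$. Its mean is therefore at least $(1-\alpha)/2-\alpha$ under $\Gamma$ and at most $\alpha$ under $Q\otimes\Lambda$. The difference is at least $1/4$, so $\TV(\Gamma,Q\otimes\Lambda)\ge1/8$ and
\[
\E_{b\sim\Lambda}\,h^2\bigl(\Gamma(\cdot\mid b),Q\bigr)=h^2(\Gamma,Q\otimes\Lambda)\ge\frac1{128}.
\]
Given the sample and the seed, $\hat q_0$ is fixed and each unobserved row has law $\Lambda$. Apply the last bound at each unobserved context, with $Q$ the token law generated there by $\hat q_0$. Averaging over contexts and using \eqref{eq:couple} gives $\E\,h^2(P,P_{\hat q})\ge1/128-o(1)$.

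\medskip\noindent\emph{The error in case (iii).}
Here $\hat q_0$ is independent of $\mathbf b$, so $\mathbb P(\hat q_0=\pi_{\mathbf b})\le(1-p)^N$. Since the learner is proper, \eqref{eq:couple} implies $\hat q\in\Pi_0$ with probability $1-o(1)$. For $b\ne0$,
\[
h^2(p_0,p_b)\ge1-\frac{\sqrt3+1}{2\sqrt2}>\frac1{30}.
\]
Every member of $\Pi_0$ has at least $N/2$ nonzero rows, so $\E\,h^2(P,P_{\hat q})\ge1/60-o(1)$.

In all three cases the expected error exceeds $1/150$ for large $L$. \qed

\end{document}
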